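# A Dichotomy for Control in Fallback Voting on Hereditary Preference Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Six control problems for fallback voting are known to be W[2]-hard in the number $k$ of candidates or voters added or deleted. We study them on every preference domain that is closed under deleting voters and candidates, and obtain a dichotomy governed by three explicit domains.

If a domain contains none of the three in full, a successful attack can be found efficiently whenever some attack tolerates small errors in the scores. For constructive voter control this takes polynomial time, with errors of order $\sqrt{k\log k}$. For deleting candidates and destructively adding candidates it takes FPT time in $k+1/\varepsilon$, with errors $\varepsilon n$ among $n$ voters. If a domain contains one of the three, neither is possible unless FPT = W[1].

The same line decides the existence of polynomial compressions for four of the problems (unless NP ⊆ coNP/poly), and it separates membership in W[1] from W[2]-hardness for four of them. Constructive control by adding candidates is an exception: it stays hard on a domain on the easy side. We also answer both open questions of Erdélyi and Fellows.

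## 1 Introduction

Elections are held among people, and increasingly among search engines and other sources of ranked information. Whoever decides which voters and candidates take part may be able to decide the result. Computational hardness has been proposed as a protection, and fallback voting has an unusually long list of hardness results.

Two doubts accompany such results. Real preferences have structure, whereas a reduction may use any ballots it likes. Also, a real attacker has imperfect data, and so has little use for an attack that succeeds by a single vote. One would like to know on which structured electorates the protection survives when the attacker needs room for error.

This paper treats all hereditary preference domains at once. For five of the six hard problems of adding or deleting in fallback voting, and for the error margins stated above, the protection survives exactly on the domains that contain one of three simple families of elections (assuming FPT ≠ W[1]). Single-peaked, single-crossing and fixed-dimensional Euclidean electorates all fall on the unprotected side.

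## 2 Preliminaries

Constructive control goes back to Bartholdi, Tovey, and Trick [BTT92], and destructive control to Hemaspaandra, Hemaspaandra, and Rothe [HHR07]. Fallback voting is due to Brams and Sanver [BS09]. Its six W[2]-hardness results appear in Erdélyi and Fellows [EF10] and were extended to Bucklin voting by Erdélyi et al. [EFRS15]. The former paper asks what happens when the number of voters or of candidates is a second parameter. Chen et al. [CFNT17] studied few voters under other rules, and we adapt their signature and multicolored-clique techniques. Bredereck et al. [BCF+14] list the kernelization of voting problems among their key questions.

Control has been studied on particular domains, including single-peaked [FHHR11], single-crossing [MF17], and group-separable elections [FKO22], where caterpillars already appear as a source of hardness. See [ELP22] for a survey.

We use VC-dimension to handle all domains together. Lemma 3.1 is an analogue of the fact that there are three minimal hereditary graph classes of unbounded VC-dimension [Loz16]. Bounded VC-dimension is known to give an FPT approximation scheme for maximum coverage [BKL12] and low discrepancy [MWW93], although Set Cover remains W[1]-hard [BKMN16].

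### 2.1 Elections and Electoral Control

In an election $(C,V)$, each voter $v$ approves of a subset of $C$ and ranks it linearly. Let $P_v^i$ be the set of her first $i$ approved candidates (all of them if there are fewer), and let $P_v^\infty$ be her whole approved set. These sets are the *prefixes* of the election. Put
$$\mathit{score}^i(c)=|\{v\in V: c\in P_v^i\}|.$$
We use the convention $\infty-1=\infty$.

**Definition 2.1** (fallback voting [BS09]). Let $\lambda(c)$ be the least $i\ge1$ with $\mathit{score}^i(c)>|V|/2$, or $\infty$ if there is none. Let
$$\mathit{key}(c)=\big(\lambda(c),\,-\mathit{score}^{\lambda(c)}(c)\big).$$
The winners are the candidates with lexicographically least key.

Bucklin voting is the special case in which everybody approves of all candidates. The control problems have the following form.

**Name:** Constructive (Destructive) Control by Adding or Deleting Candidates or Voters.
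**Instance:** An election, a participating candidate $p$, and an integer $k\ge1$. In the adding problems, some candidates (*spoilers*) or voters (*unregistered voters*) do not yet participate.
**Parameter:** $k$, unless stated otherwise.
**Question:** Can the chair add, respectively delete, at most $k$ candidates or voters so that $p$ is (is not) the unique winner? Deleting $p$ is forbidden.

The chosen set is an *attack*. We use the usual abbreviations CCAC, CCDC, DCAC, DCDC, CCAV, and CCDV. Destructive voter control is in P (see [EF10]). We write $m$ and $n$ for the total numbers of candidates and voters in an instance.

For a real number $x$, define $\lambda_x(c)$ and $\mathit{key}_x(c)$ as in Definition 2.1, after adding $x$ to every score of $c$. For $r\ge0$:

- $p$ *wins $r$-safely* if $\mathit{key}_{-r}(p)<\mathit{key}_r(c)$ for all $c\ne p$;
- $p$ *loses $r$-safely* if $\mathit{key}_{-r}(c)\le \mathit{key}_r(p)$ for some $c\neq p$.

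A constructive (destructive) attack is *$r$-safe* if $p$ wins (loses) $r$-safely after it. Raising scores never increases a key. Hence an $r$-safe attack still succeeds when every score is wrong by up to $r$, and 0-safe means successful.

An algorithm *solves a control problem with margin $r$* if it outputs a successful attack whenever an $r$-safe attack exists. The output must respect the same budget $k$.

**Lemma 2.2.** *Candidate $p$ wins $r$-safely if and only if there is an $\ell\in\{1,\dots,|C|,\infty\}$ such that, for all $c\ne p$,*
$$\mathit{score}^\ell(p)-r>|V|/2\qquad(\text{omitted if }\ell=\infty),\tag{1}$$
$$\mathit{score}^{\ell-1}(c)+r\le |V|/2\qquad(\text{omitted if }\ell=1),\tag{2}$$
$$\mathit{score}^\ell(c)+r<\mathit{score}^\ell(p)-r.\tag{3}$$
*In that case one may take $\ell=\lambda_{-r}(p)$.*

**Proof.** From left to right: Let $\ell=\lambda_{-r}(p)$. Then (1) holds, and $\lambda_r(c)\ge\ell$ gives (2). If $\lambda_r(c)=\ell$, then (3) compares the second components of the keys. Otherwise $\ell$ is finite and $\mathit{score}^\ell(c)+r\le|V|/2$, so (3) follows from (1).

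From right to left: By (1) and (2), $\lambda_{-r}(p)\le\ell\le\lambda_r(c)$. If both are equalities, (3) decides for $p$. ∎

We often use the following special case, in which $t=2r+1$.

> (∗) If there are $2H+t$ voters, and on some finite level one candidate has score at least $H+t$ while all others have at most $H$, then that candidate wins $r$-safely.

### 2.2 Domains

A *domain* is a class of elections closed under renaming and deleting candidates and voters. An instance belongs to a domain if its election does, with spoilers and unregistered voters included.

**Definition 2.3.** Order the candidates along an *axis*, and let each voter choose any set $Z\subseteq C$, her *head*. She approves of $Z$ and ranks it first, in axis order.

1. In the *common-ranking domain*, every voter disapproves of $C-Z$.
2. In the *two-block domain*, every voter continues with $C-Z$ in axis order.
3. In the *caterpillar domain*, every voter continues with $C-Z$ in reverse axis order.

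A domain is *wild* if it contains all of one of these three domains, and *tame* otherwise.

A wild domain has elections with $2^m$ distinct prefixes. Single-peaked, single-crossing, and fixed-dimensional Euclidean rankings have only polynomially many, as do their truncations. These domains are therefore tame, and so is any domain with ballots of bounded length.

### 2.3 Parameterized Complexity

See [CFK+15] for background. A *polynomial compression* maps each instance, in polynomial time, to an equivalent instance of some fixed problem, of size polynomial in the parameter.

We use the machine characterization of W[1] from [CFG05]. A problem is in W[1] if, for some computable $f$, a nondeterministic random access machine decides it with time, numbers, and addresses bounded by $f(k)\cdot\mathrm{poly}$, and with all guesses among its last $f(k)$ steps.

Multicolored Clique asks whether a graph with $h$ vertex colors has a clique with one vertex of each color. It is W[1]-hard in $h$. We assume that $h\ge2$ and that edges join different colors.

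### 2.4 Set Systems

A family of sets *shatters* $T$ if its traces on $T$ are all the subsets of $T$. Its *VC-dimension* is the largest size of a shattered set. A family of VC-dimension at most $d$ has the following properties.

- It has at most $(w+1)^d$ traces on any $w$ points (Sauer–Shelah).
- Its dual family has VC-dimension less than $2^{d+1}$ [Ass83].
- Any subfamily whose members pairwise differ on at least a fraction $\delta\in(0,1]$ of the points has size at most $e(d+1)(2e/\delta)^d$ [Hau95].

**Name:** Set Cover.
**Instance:** A nonempty set $U$, a family $\mathcal F$ of sets with union $U$, and an integer $k$.
**Parameter:** $k$.
**Question:** Do at most $k$ members of $\mathcal F$ cover $U$?

We write $q=|U|$ and $N=|\mathcal F|$. Set Cover is W[2]-hard. It has no polynomial compression in $k+q$ unless NP ⊆ coNP/poly [DLS14; CFK+15, Chapter 15]. We also use two results about instances that are promised to have a cover of size $k$.

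- Unless FPT = W[1], no FPT algorithm finds a cover of size at most $g(k)$, for any computable $g$ [KLM19].
- Under Gap-ETH, no FPT algorithm finds $k$ sets covering a fraction $1-1/e+\delta$ of $U$, for any fixed $\delta>0$ [Man20].

## 3 Results

Table 1 summarizes the dichotomy. Constants in the upper bounds depend on the domain.

| Task | Problems | Every tame domain | Every wild domain |
|---|---|---|---|
| Margin $k^\alpha$, fixed $\frac12<\alpha<1$ | CCAV, CCDV | polynomial time | not FPT in $k$ † |
| Margin $\varepsilon n$ | CCDC, DCDC, DCAC | FPT in $k+1/\varepsilon$ | not FPT in $k+1/\varepsilon$ † |
| Polynomial compression in $k+m$ | CCAV, CCDV | yes | no ‡ |
| Polynomial compression in $k+n$ | CCDC, DCDC | yes | no ‡ |
| Exact problem, parameter $k$ | CCAV, CCDV, DCAC, DCDC | in W[1] | W[2]-hard |

*Table 1: † unless FPT = W[1]; ‡ unless NP ⊆ coNP/poly.*

Domains of complete rankings give the same dichotomy for Bucklin voting. There only the two-block and caterpillar domains can occur.

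### 3.1 Tame Domains

The *dimension* of an election is the VC-dimension of its family of prefixes.

**Lemma 3.1.** *A domain is tame if and only if its elections have bounded dimension.*

**Proof.** Wild domains have unbounded dimension, since every set can be a head. Conversely, let $\mathcal D$ have unbounded dimension. Fix $M$, put $s=2M^4$, and take an election in $\mathcal D$ with a very large shattered set. Order this set arbitrarily.

For each of its $2s$-element subsets $T$, choose a voter $v_T$ with a prefix that meets $T$ in exactly the first, third, fifth, … elements of $T$. Color $T$ by her ballot restricted to $T$, identifying $T$ with $\{1,\dots,2s\}$. By Ramsey's theorem there is a set $Y$, as large as we wish, all of whose $2s$-subsets have the same color $\beta$. The ballot $\beta$ approves of all odd numbers and ranks them first.

The pigeonhole principle and two applications of the Erdős–Szekeres theorem give indices $i_1<\dots<i_M$ such that

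- $\beta$ ranks the numbers $2i_j-1$ monotonically, and
- $\beta$ either disapproves of all the numbers $2i_j$, or approves of them all and ranks them monotonically.

Choose $c_1<\dots<c_M$ in $Y$ with at least $2s$ elements of $Y$ before, between, and after them. For any $Z\subseteq\{c_1,\dots,c_M\}$ there is a $2s$-set $T\subseteq Y$ in which $c_j$ has index $2i_j-1$ if $c_j\in Z$, and index $2i_j$ otherwise.

Restricted to $c_1,\dots,c_M$, voter $v_T$ then casts a ballot with head $Z$ of one of the three shapes in Definition 2.3. The axis is $c_1,\dots,c_M$ or its reverse. Neither the axis nor the shape depends on $Z$. Some shape occurs for infinitely many $M$.

Now take any election of that shape. Extend its axis by one new candidate per voter, placed in that voter's head only. This makes all ballots distinct. The extended election is therefore obtained from one of those just found by deleting and renaming. Deleting the new candidates shows that the given election is in $\mathcal D$. ∎

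For a tame domain we now fix $d\geq1$ that bounds the VC-dimension of both the prefix family and its dual. Our upper bounds use only this bound, which can be checked in polynomial time.

The next lemma uses the identity behind Smolensky's proof of the Sauer–Shelah lemma [Smo97].

**Lemma 3.2.** *Suppose that the Venn diagram of any $d+1$ of the sets $A_1,\dots,A_j\subseteq\Omega$ has an empty cell. Given a table of $|\Omega|$ and of the sizes of all intersections of at most $d+1$ sets, the sizes of all $2^j$ cells can be computed in $f(j)$ steps, for a computable $f$.*

**Proof.** By inclusion–exclusion it suffices to compute $I(T)=|\bigcap_{i\in T}A_i|$ for all $T$, where $I(\emptyset)=|\Omega|$. Proceed by increasing $|T|$.

If $|T|>d+1$, choose $D\subseteq T$ of size $d+1$ and use the table to find an empty cell of its diagram. Say this cell lies outside $A_i$ exactly for $i\in D_0\subseteq D$. Then no point lies in all $A_i$ with $i\in T-D_0$ and in no $A_i$ with $i\in D_0$. Thus
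$$\sum_{J\subseteq D_0}(-1)^{|J|}\,I\big((T-D_0)\cup J\big)=0 .$$
One term is $\pm I(T)$, and all the others are already known. ∎

### 3.2 Candidate Control

**Theorem 3.3.** *On every tame domain the following hold.*

1. *For $0<\varepsilon\le1$, CCDC, DCDC, and DCAC can be solved with margin $\varepsilon n$ in time $(2k/\varepsilon)^{O(k)}\mathrm{poly}(m,n)$.*
2. *CCDC and DCDC have polynomial compressions in $k+n$.*
3. *DCAC and DCDC are in W[1].*

**Proof.** *Part 1.* We first describe an exchange argument for a margin $r\ge0$. Fix a list $\mathcal P$ of prefixes, each attached to its voter, and a set of *movable* candidates. The *signature* of a candidate records which entries of $\mathcal P$ contain it.

Greedily choose a maximal set of movable candidates whose signatures pairwise differ in more than $r/(2k)$ places. Assign each movable candidate to a chosen one within distance $r/(2k)$. This gives clusters of diameter at most $r/k$. Mark $k$ members of each cluster, or all members if there are fewer.

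Let $X$ be a set of at most $k$ movable candidates. Choose a set $X'$ of marked candidates with equally many members in each cluster. Pair $X-X'$ with $X'-X$ inside the clusters, and let $\pi$ be the permutation that swaps each pair. Call a voter *bad* if one of her listed prefixes separates a pair. At most $r$ voters are bad, and the listed prefixes of all other voters are invariant under $\pi$.

*Destructive control.* Try each rival $c\neq p$, adding $c$ at the cost of one unit of budget if it is a spoiler. List each voter's prefixes ending in $p$ and in $c$, where they exist. The movable candidates are those that the chair may add or delete, other than $p$ and $c$.

In a ballot that is not bad, $p$ and $c$ have the same positions after $X'$ as after $X$. So all their scores differ by at most $r$ between the two attacks. If $\mathit{key}_{-r}(c)\le\mathit{key}_r(p)$ after $X$, then $\mathit{key}(c)\le\mathit{key}(p)$ after $X'$.

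*Constructive deletion.* All candidates but $p$ are movable. Let $\ell_0=\lambda_{-r}(p)$ before the attack. If $\ell_0$ is finite, list all $P_v^i$ with $i\ge1$ and $|i-\ell_0|\le k+1$. Otherwise list all $P_v^\infty$.

After deleting $X$, the level $\ell=\lambda_{-r}(p)$ satisfies $\ell_0-k\le\ell\le\ell_0$, and it is $\infty$ if $\ell_0$ is. For finite $i\ge 1$, a remaining candidate $c$ is among the first $i$ candidates of $v$ if and only if
$$c\in P_v^{i'}\ \text{ and }\ |X\cap P_v^{i'}|\ge i'-i\quad\text{for some } i'\in\{i,\dots,i+k\}.\tag{4}$$
For the forward direction, take $i'$ to be the larger of $i$ and the old position of $c$. For the converse, $P_v^{i'}-X$ is a prefix of the new ballot with at most $i$ members.

Thus the scores on levels $\ell-1$ and $\ell$ are determined by the listed prefixes. On these levels, the score of $c$ after $X$ and the score of $\pi(c)$ after $X'$ differ by at most $r$. Moreover, $\pi$ fixes $p$ and maps $C-X$ onto $C-X'$. If $X$ is $r$-safe, Lemma 2.2 shows that $X'$ is successful.

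In both cases it suffices to try all attacks made of marked candidates. We have $|\mathcal P|\le5kn$. For $r=\varepsilon n$, Haussler's bound with $\delta=\varepsilon/(10k^2)$ gives $O((k^2/\varepsilon)^d)$ clusters, and the running time follows.

*Part 2.* Use the list for constructive deletion with $r=0$, indexing finite levels relative to $\ell_0$. By Lemma 2.2 and (4), whether $p$ is the unique winner after deleting $X$ depends only on

- $k$, $n$, $\min(\ell_0,k+2)$, and whether $\ell_0=\infty$;
- the signature of $p$ and the multiset of signatures in $X$;
- the set of signatures of the remaining rivals.

So we may record the first item, the signature of $p$, and the signatures of the rivals with their multiplicities truncated at $k+1$. There are at most $(5kn+1)^d$ signatures. This record has polynomial size and determines the answer to both problems.

*Part 3.* For a candidate $c$ and a voter $v$ who approves of $c$, let $b_v(c)$ be one plus the number of initially participating candidates that she ranks before $c$. For $\ell\le m$ and $0\le j\le k$, put
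$$\Omega(c,\ell,j)=\{v: v\text{ approves of }c\text{ and } b_v(c)\pm j\le\ell\},$$
with the plus sign for adding and the minus sign for deleting. Let $A_{c,x}$ be the set of voters who approve of $c$ and rank $x$ before $c$. After an attack $X$,
$$\mathit{score}^\ell(c)=\sum_{j=0}^k\big|\{v\in\Omega(c,\ell,j): v\in A_{c,x}\text{ for exactly } j \text{ members } x\in X\}\big|.$$

For fixed $c$, any $d+1$ of the sets $A_{c,x}$ have an empty cell in $\Omega(c,\ell,j)$. Otherwise the prefixes ending just before $c$ would shatter $d+1$ candidates.

The machine first computes, in polynomial time, all approval scores and the tables of Lemma 3.2 for all sets $\Omega(c,\ell,j)$. It then guesses $X$, a rival $c$ who participates after the attack, and the levels $\lambda(p)$ and $\lambda(c)$. It verifies each level from the scores on that level and the preceding one, and compares the keys. By Lemma 3.2 this takes $f(k)$ steps. ∎

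**Theorem 3.4.** *On every wild domain, each of CCAC, DCAC, CCDC, and DCDC*

1. *is W[2]-hard, and has no polynomial compression in $k+n$ unless NP ⊆ coNP/poly;*
2. *cannot be solved with margin $\varepsilon n$ in FPT time in $k+1/\varepsilon$, unless FPT = W[1];*
3. *cannot be solved with margin $n/96$ in FPT time in $k$, under Gap-ETH.*

**Proof.** Let $(U,\mathcal F,k)$ be a Set Cover instance, let $r\ge0$ be an integer, put $t=2r+1$, and assume $q\ge2t$. For each problem we construct an instance with budget $k$ and $2q+t$ voters such that

- (a) a cover by at most $k$ sets gives an $r$-safe attack, and
- (b) a successful attack gives at most $k$ sets that miss fewer than $2t$ elements.

We specify only the heads. Every election is decided within them, so the constructions work in all three domains. Let $\mathcal F_u$ be the family of sets containing $u$.

*Adding candidates.* The axis is $\mathcal F,x,y,a,b$, and the spoilers are the members of $\mathcal F$.

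1. For each $u\in U$, one voter has head $\mathcal F_u\ x\ a$.
2. $q$ voters have head $a\ b$.
3. $t$ voters have head $y\ b$.

Suppose the added sets miss $g$ elements. Nobody has a majority on level 1. On level 2, candidate $b$ has score $q+t$, candidate $a$ has $q+g$, and all others have at most $q$.

If $g=0$, then $b$ wins $r$-safely by (∗), and so $a$ loses $r$-safely. If $g\ge2t$, then $a$ is the unique winner. This gives (a) and (b), with $p=b$ for CCAC and $p=a$ for DCAC.

*Deleting candidates.* Let $L=N+k+2$ and $B=\{b_0,\dots,b_k\}$. The axis is $\mathcal F$, front padding, $a,b_0,\dots,b_k$, back padding. Each padding candidate lies in one head only.

1. For each $u\in U$, one voter lists $\mathcal F_u$, then front padding, then $a$ in position $L+1$.
2. $2t$ voters list $a\ B$, and $q-2t$ voters list $B$.
3. $t$ voters list front padding and then $B$, with $b_0$ in position $L$.

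Extend each head with back padding to length at least $L+k$. After any attack, the first $L$ positions of each ballot then lie in its head. Only $a$ and the members of $B$ lie in more than $q$ heads. (We need $k+1$ rivals because a single rival, as in the constructive reduction of [EF10, Theorem 3.2], could simply be deleted.)

Suppose a cover is deleted. On level $L$, candidate $a$ has score $q+2t$ and all others have at most $q+t$. On level $L-1$, all others have at most $q$. By Lemma 2.2, $a$ wins $r$-safely.

Now consider any attack, and let $b$ be the first surviving member of $B$. It has a majority by level $L$. Later members of $B$ lie in the same heads as $b$ and always follow it, so they reach a majority strictly later. Hence $b$ is the unique winner unless $a$ has a majority on level $L$.

Such a majority requires a deletion in front of $a$ in all but fewer than $2t$ ballots of group 1. Keep the deleted sets, and replace each deleted padding candidate of the voter for $u$ by a set containing $u$. This gives (b), with $p=a$ for CCDC and $p=b_0$ for DCDC.

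*Part 1.* Duplicate every element of $U$ and take $r=0$. Missing fewer than two elements now means covering $U$. The budget is unchanged and $n=O(q)$.

*Part 2.* We need a gap version of Set Cover. Its hardness is known (see [KLM24]), and we include a short proof. Take a Multicolored Clique instance and put $k=h+\binom h2$. Label the vertices by distinct vectors in $\mathbb F_2^{\,s}$, with $s\ge4$ as small as possible.

The universe consists of blocks, each a copy of $\mathbb F_2^{\,s}\times\mathbb F_2$, of size $Q=2^{s+1}$. There is one block for each color $i$, one for each unordered pair $\{i,j\}$, and one for each ordered pair $(i,j)$ of distinct colors. Thus $q\le3kQ$.

- The set for a vertex $x$ of color $i$ contains block $i$, and all points $(y,\langle x,y\rangle)$ of each block $(i,j)$.
- The set for an edge $xx'$ with colors $i,j$ contains block $\{i,j\}$, all points $(y,1+\langle x,y\rangle)$ of block $(i,j)$, and all points $(y,1+\langle x',y\rangle)$ of block $(j,i)$.

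A multicolored clique gives a cover by $k$ sets. In particular, we can reject at once if the union of all sets is not the universe.

Suppose there is no such clique, and choose at most $k$ sets. Either they miss a whole block, or they consist of one vertex per color and one edge per pair of colors. In the latter case some chosen edge disagrees with a chosen vertex, and a quarter of the corresponding block $(i,j)$ is missed.

Take $r=Q/32$. Then $2t\le Q/4$, so by (b) there is no successful attack when there is no clique. Also $n\le3q\le288kr$. Solving control with $\varepsilon=1/(288k)$ therefore decides the clique instance.

*Part 3.* Take an instance that has a cover of size $k$. Replace each element by 32 copies, and let $r=q/32$ for the new $q$. Then $r\ge n/96$ and $2t\le q/4$. By (a) and (b), we would find $k$ sets covering three quarters of $U$, contrary to [Man20]. ∎

The next theorem answers the first question of [EF10]. It also shows that CCAC cannot be included in part 1 of Theorem 3.3.

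**Theorem 3.5.** *Parameterized by $k+n$, the problems CCDC, DCDC, and DCAC are in FPT on unrestricted elections. CCAC is W[1]-hard in $k+n$, even on the tame domain of elections of dimension at most 5. On that domain it cannot be solved with margin $\varepsilon n$ in FPT time in $k+1/\varepsilon$, unless FPT = W[1].*

**Proof.** Run the algorithms of Theorem 3.3, part 1, with $r=0$. On any election there are at most $2^{5kn}$ clusters. This proves the first claim.

For CCAC, take a Multicolored Clique instance. The spoilers are its vertices and edges. They fall into $k=h+\binom h2$ classes, one for each color and one for each pair of colors. Put $L=k+2$ and $H=k+2h$. The other candidates are $p$, $a$, and padding candidates that occur in one ballot each. There are $2H+1$ voters, who approve only of the candidates listed.

1. For each class, one voter lists that class, then $L-1$ padding candidates, then $a$.
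2. For each color, two voters list $L-h+1$ padding candidates and then the vertices of that color, each immediately preceded by its incident edges. One voter takes the vertices in increasing order, the other in decreasing order.
3. $H-1$ voters list $p$, $a$, and all vertices. One more voter lists just $p,a$.
4. One voter lists $L-1$ padding candidates and then $p$.

Candidate $p$ first has a majority on level $L$, with score $H+1$. So an attack succeeds exactly if all others have score at most $H$ on level $L$. This always holds for edges and padding candidates, which have at most five approvals.

It holds for $a$ exactly if a member of every class is added. By the budget, this means exactly one member of each class.

An added vertex receives $H$ points from groups 1 and 3. It must therefore lie beyond position $L$ in both of its ballots in group 2. This happens exactly if, in both ballots, it follows all $h-1$ added edges that meet its color. Since the two orders are opposite, all these edges must be incident with it. Hence successful attacks are precisely the multicolored cliques.

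Each candidate other than $a$ occurs in at most five distinct ballots. Counting the traces that contain such a candidate shows that a shattered set of size $w\ge2$ satisfies $2^{w-1}\le5w$. Thus $w\le5$.

Finally, replace each voter by three copies. The successful attacks are unchanged, and by (∗) they are now 1-safe. Take $\varepsilon=1/(6H+3)$. ∎

### 3.3 Voter Control

**Theorem 3.6.** *On every tame domain, CCAV and CCDV*

1. *can be solved with margin $O(\sqrt{k\log(k+1)})$ in deterministic polynomial time;*
2. *have polynomial compressions in $k+m$;*
3. *are in W[1].*

*On unrestricted elections, both are in FPT when parameterized by $k+m$.*

Part 1 gives the first row of Table 1, since bounded values of $k$ can be handled by exhaustive search. The last sentence answers the second, easier question of [EF10].

**Proof.** Let $W$ be the set of voters whom the chair may add or delete.

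*Part 1.* Let $r$ be an integer. Test the empty attack, and then try every attack size $1\le j\le\min(k,|W|)$ and every level $\ell$. Once $j$ is fixed, (1)–(3) are linear inequalities in the characteristic vector $x$ of the attack. We write the strict ones as weak inequalities with slack $1/2$.

If an $r$-safe attack of size $j$ exists, then for some $\ell$ linear programming finds a solution $x\in[0,1]^W$ with $\sum_v x_v=j$. By Lemma 2.2, it remains to round $x$ to a 0/1 vector with sum $j$, changing its sum by at most $r$ on each of the sets
$$\{v\in W:c\in P_v^i\},\qquad c\in C,\ i\in\{\ell-1,\ell\}.$$
These sets have at most $2(w+1)^d$ traces on any $w$ voters.

We round bit by bit, following [LSV86]. Let $b=\lceil\log_2|W|\rceil$. First round each coordinate up or down to a multiple of $2^{-b}$, preserving the total. This changes the sum on any set by at most 1.

For $i=b,\dots,1$, consider the $w$ coordinates that are odd multiples of $2^{-i}$. The total is the integer $j$, so $w$ is even and $w\le j2^i$. Pair these coordinates. In each pair, add $2^{-i}$ to one coordinate and subtract it from the other. The vector stays in $[0,1]^W$, and all its coordinates become multiples of $2^{-(i-1)}$.

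If the directions are chosen at random, the change on a set is $2^{-i}$ times a sum of at most $w/2$ independent signs. By Hoeffding's inequality and a union bound over the traces, with probability at least $1/2$ all these sums have absolute value at most $\sqrt{w\ln(8(w+1)^d)}$. The method of conditional expectations finds such directions in polynomial time, since the probabilities involved are binomial tails.

The total change on each set is at most
$$1+\sum_{i\ge1}2^{-i}\sqrt{j2^i\ln\big(8(j2^i+1)^d\big)}=O\big(\sqrt{dk\log(k+1)}\big).$$
Any integer $r$ at least this large suffices.

*Part 2.* The *$\ell$-type* of a voter is the pair $(P_v^{\ell-1},P_v^\ell)$. There are at most $(m+1)^{2d}$ such types for each $\ell$. For each $\ell$ and each $\ell$-type, mark $k$ voters of $W$ of that type, or all of them if there are fewer.

A successful attack satisfies (1)–(3) with $r=0$ for some $\ell$. It still does when its voters are replaced by marked voters of the same $\ell$-types. So only marked voters are needed.

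Record $k$ and the marked ballots. Also record the initial values of all the numbers
$$2\,\mathit{score}^i(c)-|V|\qquad\text{and}\qquad \mathit{score}^i(c)-\mathit{score}^i(p),$$
truncated to $[-k-1,k+1]$. Each added or deleted voter changes such a number by at most 1. The record therefore determines the signs of these numbers after any marked attack, and hence whether the attack succeeds. Its size is polynomial in $k+m$.

On unrestricted elections there are at most $4^m$ types for each $\ell$. Trying all marked attacks is then an FPT algorithm.

*Part 3.* Fix $\ell$ and $0\le j,a,b,b'\le k$. Suppose an attack uses $j$ voters, of whom $a$ have $p$ in $P_v^\ell$, $b$ have $c$ in $P_v^{\ell-1}$, and $b'$ have $c$ in $P_v^\ell$. These numbers determine whether $c\neq p$ violates (2) or (3) with $r=0$. Let $\Omega(\ell,j,a,b,b')$ be the set of candidates who would violate one of them.

By the bound on the dual dimension, any $d+1$ prefixes have an empty cell in each of these sets. The machine precomputes the tables of Lemma 3.2 for all of them. It then guesses $\ell$ and $j\le k$ distinct voters of $W$, computes $a$, and checks (1).

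For all $b,b'$, it computes the Venn diagram of the $2j$ chosen prefixes inside $\Omega(\ell,j,a,b,b')$. It checks that no candidate there lies in exactly $b$ of the level $\ell-1$ prefixes and exactly $b'$ of the level $\ell$ prefixes. All this takes $f(k)$ steps after the guess. ∎

**Theorem 3.7.** *On every wild domain, CCAV and CCDV*

1. *are W[2]-hard, and have no polynomial compression in $k+m$ unless NP ⊆ coNP/poly;*
2. *cannot be solved with margin $k^\alpha$ in FPT time in $k$, for any fixed $\alpha<1$, unless FPT = W[1].*

**Proof.** Take a Set Cover instance $(U,\mathcal F,k_0)$. We may assume $2\le k_0\le N$. Let $r\ge0$ be an integer, put $t=2r+1$, and set the budget to $k=k_0t$. We show that a cover by $k_0$ sets gives an $r$-safe attack, and that a successful attack gives a cover by at most $k$ sets.

Let $L=q+1$. The axis is $U,Y_1,Y_2,Y_3,p,z$, where each $Y_i$ consists of $L$ padding candidates. For $A\subseteq U\cup\{p\}$, let $\langle A;i\rangle$ be the head consisting of $A$, the first $L-|A|$ members of $Y_i$, and $z$. In such a head, members of $U$ lie before position $L$, candidate $p$ can only be in position $L$, and $z$ is in position $L+1$.

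In a nonempty electorate with such heads, $z$ has a majority on level $L+1$, so the rest of each ballot is irrelevant. If $p$ is the unique winner, then $p$ lies in a majority of the heads and no $u\in U$ does. In particular,
$$\text{every }u\in U\text{ lies in fewer heads than }p.\tag{5}$$

*Adding voters.*

1. There are $(k_0-1)t$ registered voters $\langle\emptyset;3\rangle$.
2. For each $F\in\mathcal F$ and $i\in\{1,2\}$, there are $t$ unregistered voters $\langle(U-F)\cup\{p\};i\rangle$.

Given a cover by distinct sets $F_1,\dots,F_{k_0}$, add the $t$ voters for $F_1$ with $i=1$, and the $t$ voters for each other $F_j$ with $i=2$. Then (∗) applies on level $L$ with $H=(k_0-1)t$.

Conversely, after a successful attack, (5) says that each $u$ is missing from some added head. So the sets of the added voters cover $U$.

*Deleting voters.*

1. For each $F\in\mathcal F$, there are $t$ voters $\langle F;1\rangle$.
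2. For each $F\in\mathcal F$, there are $t$ voters $\langle(U-F)\cup\{p\};2\rangle$.
3. There are $t$ voters $\langle U\cup\{p\};3\rangle$ and $k$ voters $\langle\emptyset;3\rangle$.

Candidate $p$ and each $u\in U$ lie in exactly $(N+1)t$ heads. Each padding candidate lies in at most $Nt$. Given a cover by $k_0$ distinct sets, delete its $k$ voters in group 1. Then (∗) applies on level $L$ with $H=Nt$.

Conversely, after a successful attack, (5) says that each $u$ lies in a deleted head that does not contain $p$. Such heads belong to group 1, and their sets cover $U$.

Part 1 follows by taking $r=0$, since $m=4q+5$.

For part 2 we may assume that $\alpha$ is rational. Choose the least integer $r$ with $r\ge(k_0(2r+1))^\alpha$. Then $k$ is a computable function of $k_0$. An FPT algorithm with margin $k^\alpha$ would find a cover of size at most $k$ whenever one of size $k_0$ exists. By [KLM19], this implies FPT = W[1]. ∎

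The margins in Theorems 3.3 and 3.6 cannot simply be dropped. Set Cover is W[1]-hard when both the family and its dual have VC-dimension 2 [BKMN16]. Apply the common-ranking reductions of Theorems 3.4 and 3.7, with $r=0$, to such instances. The heads, and hence the prefixes, have $w^{O(1)}$ traces on any $w$ candidates, so the dimension is bounded. Thus there is a tame domain on which exact CCAV, CCDV, DCAC, and DCDC are W[1]-complete.

## 4 Conclusions and Open Questions

Three domains determine where fallback voting withstands a chair who needs a margin for error, for every hard type of adding or deleting except CCAC. The same three govern polynomial compression and the passage from W[1] to W[2]-hardness for the problems in Table 1. With the number of voters or candidates as the second parameter proposed in [EF10], five of the six problems become fixed-parameter tractable, and CCAC does not unless FPT = W[1].

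Several questions remain. On which domains can CCAC be solved with a margin? Does DCAC have a polynomial compression in $k+n$ on every tame domain? Our classification within the W-hierarchy does not cover constructive candidate control, and we have not determined which tame domains make the exact problems fixed-parameter tractable in $k$ alone.
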